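# Anchoring the last P-spline coefficient in cure survival models with insufficient follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian P-spline fits of the promotion time cure model, the last coefficient of the baseline log-hazard is fixed at a large value in order to bring the latent survival function to zero. The large-sample effect of this anchor is determined when the follow-up is insufficient. The analysis assumes a fixed anchor, a suitably growing number of knots, a smooth true log-hazard, independent censoring, and bounded covariates and regression parameters. The outcome depends on whether the covariate effect on the latent distribution is of smaller or larger order than an explicit threshold $\varepsilon_n$. Below the threshold, the anchor produces a nearly zero tail and shifts the intercept by an explicit amount. Above it, and so for every fixed nonzero effect, the posterior recovers the true intercept and the true positive tail. In that case the anchor weakens the roughness penalty over the whole time axis, and the posterior contracts at exactly the rate $\varepsilon_n$. For a third order penalty, $\varepsilon_n$ is $n^{-1/4}$ if a positive fraction of subjects is followed to the end, and $n^{-6/19}$ under uniform accrual. Without the anchor, the rate $n^{-3/7}$ is attained.

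## 1. Introduction

Cure survival models describe populations in which some subjects never experience the event of interest. In the mixture model (see Sy and Taylor, 2000), each subject is either cured or susceptible. In the promotion time model (Yakovlev and Tsodikov, 1996), a subject carries a Poisson number of latent event times, fails at the smallest of them, and is cured if there are none. With a log-linear Poisson mean and a Cox model for the latent times (Tsodikov, 2002), the population survival function is

$$S_p(t|x,z)=\exp\Big[-e^{\beta_0+x^T\beta}\big\{1-S_0(t)^{\exp(z^T\gamma)}\big\}\Big].\tag{1}$$

Estimation usually relies on the zero-tail constraint of Taylor (1995), which sets $S_0=1-F_0$ to zero after the last event. Bremhorst and Lambert (2016) adapt this constraint to Bayesian P-splines (Eilers and Marx, 1996; Lang and Brezger, 2004). They expand the baseline log-hazard in B-splines and fix the last coefficient at a large value $M$, for which they suggest 10. We call this value the *anchor*. Gressani and Lambert (2018) use the same device.

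When the follow-up is insufficient, Bremhorst and Lambert argue that the intercept is shifted by the logarithm of $F_0$ at the end of the study, and their simulations show such a shift. Lambert and Bremhorst (2019) examine further the case where $x$ and $z$ share components.

Fixing a coefficient is, however, not the same as fixing the tail. The fixed coefficient also enters the roughness penalty, whose weight is learnt from the data. What does the posterior do when the anchor and the data disagree?

It has two options. It can lower the intercept until the latent hazard rises smoothly to $e^M$, which misfits the data unless $\gamma=0$. Or it can keep the true parameters and bend the spline sharply near the end of the study, which requires a weaker penalty everywhere. In this paper we determine which option is taken and what the second one costs.

Let the follow-up be $[0,1]$, let the censoring survival function be of order $(1-t)^a$, and let the penalty have order $r\in\{2,3\}$. Under assumptions A1–A5 below, the change occurs when $|\gamma|$ is of order

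$$\varepsilon_n=n^{-\frac{r(a+1)}{4r+(2r+1)a}}.\tag{2}$$

Above this threshold, $\varepsilon_n$ is also the exact rate of posterior contraction. It is polynomially slower than the rate $n^{-r/(2r+1)}$ attained without the anchor.

To our knowledge, no asymptotic result is available for the anchored posterior. Zeng, Yin and Ibrahim (2006) and Portier, El Ghouch and Van Keilegom (2017) study maximum likelihood estimators, with sufficient follow-up and no covariates in the latent distribution. Bach and Klein (2021) give upper bounds on contraction rates for penalized splines in Gaussian regression.

The closest earlier work concerns boundary conditions. Rice and Rosenblatt (1983) showed that they can govern the global error of a smoothing spline. Szabó, van der Vaart and van Zanten (2013) analysed the data-driven scaling of Gaussian priors in white noise. Their results suggest the exponent $1/4$ for $a=0$, because a wrong boundary value acts like a signal of smoothness $1/2$. The dependence on the censoring pattern, and the competition between the intercept and the penalty, do not arise in those settings.

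Our proofs use the methods of Ghosal, Ghosh and van der Vaart (2000) and van der Vaart and van Zanten (2008). We also borrow the prior-mass argument for lower bounds from Castillo (2008), and the idea of locating the hyperparameter from Rousseau and Szabó (2017).

Section 2 describes the model and its identification. Section 3 introduces the anchored spline, and Section 4 states the main results. Section 5 applies them to common designs, and Section 6 discusses their scope. The proofs are in the appendices.

## 2. Model properties

### 2.1 Setting

We observe $n$ independent copies of $(Y,\nu,w)$. Here $w=(x,z)$, $Y=\min(T,U)$ and $\nu=1\{T\le U\}$, for a failure time $T$ and a censoring time $U$. The parameters are $\zeta=(\beta_0,\beta,\gamma)$ and the baseline log-hazard $f$, a continuous function on $[0,1]$. Put

$$\theta=e^{\beta_0+x^T\beta},\qquad \rho=e^{z^T\gamma},\qquad H(t)=\int_0^te^{f},\qquad \Lambda(t|w)=\theta\{1-e^{-\rho H(t)}\}.$$

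Then $S_0=e^{-H}$ and $S_p=e^{-\Lambda}$, and the population hazard is $h_p=\rho e^f(\theta-\Lambda)$.

A star marks true values. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, on the number of knots, on $\gamma^*$, or on the parameter $(\zeta,f)$ under consideration. We assume the following.

- **A1.** The vector $w$ is bounded, and the covariance matrices of $x$ and of $z$ are nonsingular. The two vectors may share components.
- **A2.** $U\le1$ is independent of $(T,w)$. For some $a\ge0$, the function $G(t)=P(U>t)$ satisfies $c(1-t)^a\le G(t)\le C(1-t)^a$ on $[0,1)$.
- **A3.** $\zeta$ ranges over a compact box $\Theta$, and $\zeta^*$ stays bounded away from its boundary. The true $\beta_0^*,\beta^*,f^*$ are fixed, with $f^*\in C^r[0,1]$ and $r\in\{2,3\}$. The true $\gamma^*$ may depend on $n$.

Under A3 we have $S_0^*(1)>0$, so the follow-up is insufficient.

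### 2.2 Identification issues

Let $d$ be the Hellinger distance (the $L^2$ distance between root densities) between the laws of one observation under $(\zeta,f)$ and $(\zeta^*,f^*)$. Let $d_w$ be the same distance conditionally on $w$. With $E$ denoting expectation over $w$, we have $d^2=Ed_w^2$. Define

$$V(t)=E\big[\rho(\theta-\Lambda)e^{-\Lambda}\big],\qquad V_\zeta(t)=E\big[\rho(\theta-\Lambda^*)e^{-\Lambda^*}\big].$$

The function $V$ is positive, nonincreasing and bounded by $C$, while $V_\zeta$ does not depend on $f$. The marginal density of $T$ is $p=e^fV$. The true densities $p^*$ are equicontinuous and lie between two positive constants.

**Lemma 1.** *Under A1–A3:*

1. *The Hellinger distance between the laws given by $(\zeta,f)$ and $(\zeta',f')$ is at most $C(|\zeta-\zeta'|+\|f-f'\|_\infty)$.*
2. *For $t<1$, $|\Lambda-\Lambda^*|(t|w)\le Cd_w/\sqrt{G(t)}$ and $|V-V_\zeta|(t)\le Cd/\sqrt{G(t)}$. For $0<\eta\le1$, the set where $|\log p-\log p^*|>\eta$ has length at most $C(d/\eta)^{2/(a+1)}$.*
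3. *There are $t_0\in(0,1/2]$ and functions $g_\zeta$, not depending on $f$, such that $d\le c$ implies $|f-g_\zeta|\le Cd$ on at least half of $[0,t_0]$.*
4. $|\beta-\beta^*|+|\gamma-\gamma^*|+|\gamma^*|\,|\beta_0-\beta_0^*|\le Cd$.

The proof is in Appendix A. By part 4, the intercept is identified when $\gamma^*\ne0$. This information is lost in the first order expansion in $F_0$ on which the second part of Lemma 1 of Bremhorst and Lambert (2016) rests. We claim no novelty for identifiability itself; see Hanin and Huang (2014) for that subject. What we need is the factor $|\gamma^*|$ in the inequality.

## 3. Anchored specification of the baseline distribution

Let $b_1,\dots,b_K$ be the cubic B-splines on $[0,1]$ with knot spacing $\Delta=1/(K-3)$ and centres $t_i=(i-2)\Delta$. The anchored specification is

$$f=f_\phi=\sum_{i=1}^K\phi_ib_i,\qquad\phi_K=M,$$

where $M>\max\{0,f^*(1)\}$ is fixed. On $[1-\Delta,1]$, the last four B-splines sum to one and form a basis of the cubics. Hence, for every real $y$,

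$$|\phi_K-y|\le C\sup_{[1-\Delta,1]}|f_\phi-y|.\tag{3}$$

The next lemma shows that a spline which fits the data and is smooth near the endpoint turns the anchor into an equation for $\zeta$.

**Lemma 2.** *Assume A1–A3. Let $s\to0$ and $Ks\to\infty$, and consider a sequence of anchored parameters with $d^2=o(s^{a+1})$. Let $\epsilon$ be the uniform distance on $I=[1-s,1]$ from $f$ to the polynomials of degree less than $r$. Then:*

1. $\sup_I|f|=O(1+\epsilon)$.
2. *If $\epsilon=o(\log(1/s))$, then $E|\Lambda(1|w)-\Lambda^*(1|w)|\to0$.*
3. *If $\epsilon\to0$, then $V_\zeta(1)-e^{-M}p^*(1)\to0$.*

The proof is in Appendix B.

## 4. Bayesian inference

### 4.1 Bayesian model

The likelihood is the product of $h_p(Y|w)^\nu S_p(Y|w)$ over the subjects. Let $D$ be the matrix of $r$th differences. The *anchored prior* gives $(\phi_1,\dots,\phi_{K-1},\tau)$ a density proportional to

$$\pi(\tau)\,\tau^{K/2}\exp\big(-\tfrac\tau2\phi^TP\phi\big),\qquad P=D^TD+K^{-2r}I_K,\tag{4}$$

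with $\phi_K=M$. The *unanchored prior* is (4) with $\phi_K$ free.

Bremhorst and Lambert use the ridge constant $10^{-6}$, which equals $K^{-2r}$ for $r=3$ and $K=10$. The scaling in (4) prevents the ridge from dominating the difference penalty as $K$ grows.

We describe the penalty parameter through

$$k=\big(nK^{2r-1}/\tau\big)^{1/(2r)},$$

which plays the role of an effective dimension: a large $k$ means little smoothing. With $\varepsilon_n$ as in (2), put $k_n=n\varepsilon_n^2$. Then $k_n\le\sqrt n$ and $k_n/n^{1/(2r+1)}\to\infty$. We add two assumptions.

- **A4.** A priori, $\zeta$ is independent of $(\phi,\tau)$ and has a density on $\Theta$ that is bounded away from zero. The probability density $\pi$ satisfies $\pi(\tau)\ge c\tau^{-C}$ for $\tau\ge1$.
- **A5.** $K\ge k_n$ and $K=o(n)$.

The robust hyperprior of Jullion and Lambert (2007), which Bremhorst and Lambert use, satisfies the condition on $\pi$. Assumption A5 expresses the usual advice to take many knots and leave the smoothing to the penalty.

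### 4.2 Posterior behaviour

Write $\Pi$ for the prior and $\Pi(\cdot|\mathbb D)$ for the posterior. A statement holds *with high posterior probability* if its posterior probability tends to one in probability. Limits of parameters in the theorems are meant in this sense. Put

$$c_M=F_0^*(1)+e^{-M}F_0^{*\prime}(1),\qquad\zeta^\dagger=(\beta_0^*+\log c_M,\ \beta^*,\ 0).$$

Since $M>f^*(1)$, we have $c_M<1$.

**Theorem 1.** *Assume A1–A5 and use the anchored prior. Suppose that $|\gamma^*|/\varepsilon_n\to0$ and that $\zeta^\dagger$ is interior to $\Theta$. Then*

$$\zeta\to\zeta^\dagger,\qquad S_0(1)\to\frac{e^{-M}F_0^{*\prime}(1)}{c_M},\qquad\frac{k}{k_n}\to0,\qquad\frac d{\varepsilon_n}\to0.$$

In this regime the anchor works as intended. Up to terms of order $e^{-M}$, the tail is zero and the intercept is shifted by $\log F_0^*(1)$. Above the threshold, all four conclusions fail.

**Theorem 2.** *Assume A1–A5 and use the anchored prior. Suppose that $|\gamma^*|/\varepsilon_n\to\infty$, as is the case for any fixed $\gamma^*\neq0$. Then:*

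1. *$\zeta-\zeta^*\to0$ and $S_0(1)\to S_0^*(1)>0$.*
2. *With high posterior probability, $ck_n\le k\le Ck_n$ and $c\varepsilon_n\le d\le C\varepsilon_n$.*
3. *For every closed interval $J\subset[0,1)$ of positive length, there is $c_J>0$ such that*
$$\sup_g\ \Pi\big(|f-g|\le c_J\varepsilon_n\text{ on at least half of }J\ \big|\ \mathbb D\big)\to0$$
*in probability. The supremum is over all measurable functions $g$.*

Part 3 shows that the loss of accuracy is not confined to the endpoint. The function $g$ may be the truth or any estimate. In particular, with probability tending to one, every credible band for $f$ of fixed level is wider than $c_J\varepsilon_n$ on at least half of $J$, however far $J$ is from the anchor.

The next result shows that the anchor is responsible for this loss.

**Theorem 3.** *Assume A1–A5 and use the unanchored prior. With high posterior probability, $k\le Cn^{1/(2r+1)}$ and $d\le Cn^{-r/(2r+1)}$. If $n^{r/(2r+1)}|\gamma^*|\to\infty$, then $\zeta-\zeta^*\to0$.*

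When $a=0$, taking fewer knots than A5 requires does not help.

**Proposition 1.** *Assume A1–A3 with $a=0$ and a fixed $\gamma^*\ne0$. For all large $K$, every anchored parameter satisfies $d\ge cK^{-1/2}$.*

In that setting, Theorem 2 and Proposition 1 show that no sequence $K\to\infty$ with $K=o(n)$ gives a rate faster than $n^{-1/4}$. The four results are proved in Appendix D, using bounds derived in Appendix C.

## 5. Application to common designs

If a positive fraction of subjects can be followed to the end of the study, then $a=0$. If subjects enter uniformly and are censored on a common date, then $a=1$. For fixed $\gamma^*\ne0$, the contraction rates are as follows.

| Prior and design | $r=2$ | $r=3$ |
|---|---|---|
| Anchored, $a=0$ (exact order) | $n^{-1/4}$ | $n^{-1/4}$ |
| Anchored, $a=1$ (exact order) | $n^{-4/13}$ | $n^{-6/19}$ |
| Unanchored, any $a$ (upper bound) | $n^{-2/5}$ | $n^{-3/7}$ |

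The effect on the penalty parameter is larger still. For $a=0$ and $r=3$, fixing one coefficient divides $\tau$ by a factor of order at least $n^{15/7}$.

Bremhorst and Lambert (2016, Table 3) report simulations with $n=300$ and $\gamma^*=0.4$. Their intercept biases are $-0.093$ and $-0.112$ when $\log F_0^*(1)\approx-0.105$, and $-0.266$ and $-0.292$ when $\log F_0^*(1)\approx-0.288$. These values are close to the limit in Theorem 1.

At that sample size, $n^{-1/4}=0.24$ and $n^{-6/19}=0.17$, so $\gamma^*$ is only a small multiple of the threshold. The comparison is informal. Our theorems do not locate the constant in the threshold, and their Gaussian covariate and Weibull log-hazard are unbounded.

## 6. Discussion

Under insufficient follow-up, the anchor acts as a zero-tail constraint only while the covariates have a small effect on the latent distribution. Once that effect is of larger order than $\varepsilon_n$, the posterior satisfies the anchor by a local bend and undersmooths the rest of the curve. This suggests comparing the posterior of $\tau$ with and without the anchor, as a check for conflict with the data.

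Several limitations should be noted. The recovery of the intercept in Theorems 2 and 3 is an extrapolation that relies on model (1) being correct. The constants depend on $M$ and may be large for $M=10$, so the regime of Theorem 2 may require large samples. The exact rates concern the law of the data, and the regression coefficients may converge faster.

We have not treated $|\gamma^*|$ of exact order $\varepsilon_n$, an anchor that grows with $n$, or a latent distribution that ends before the study does.

## Appendix A. Proof of Lemma 1

**a) Part 1.** Join the two parameters by a segment. Let $b$ and $g(t)$ be the increments of $\log\theta$ and of $\log\rho+f(t)$. Along the segment, the derivative of $\log h_p(t|w)$ is

$$b+g(t)-\rho\int_0^tg\,dH.\tag{A.1}$$

The Fisher information is the expectation of $\nu$ times the square of (A.1) at $t=Y$. The event density given $w$ is at most $\theta\rho e^{f-\rho H}$. Substituting $u=\rho H(t)$ bounds the information by

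$$E\int_0^\infty\{|b|+\|g\|_\infty(1+u)\}^2\theta e^{-u}du\le C(|\zeta-\zeta'|+\|f-f'\|_\infty)^2.$$

The Hellinger distance is at most half the integral of the root information along the segment.

**b) Part 2.** The Hellinger distance does not increase under measurable maps. Applying this to $1\{Y>t\}$ given $w$, and to $(Y,\nu)$, gives

$$G(t)\big(e^{-\Lambda/2}-e^{-\Lambda^*/2}\big)^2\le d_w^2,\qquad\int_0^1G\big(\sqrt p-\sqrt{p^*}\big)^2\le d^2.\tag{A.2}$$

As $\Lambda$ and $\Lambda^*$ are bounded, the first two claims follow. On the set $B$ where $|\log p-\log p^*|>\eta$, we have $(\sqrt p-\sqrt{p^*})^2\ge c\eta^2$. Also $\int_BG\ge c|B|^{a+1}$ by A2. This gives the third claim.

**c) Part 3.** Choose $t_0\le1/2$ so that $\Lambda^*(t_0|w)\le\theta/2$ for all $w$ and all $\zeta,\zeta^*\in\Theta$. On $[0,t_0]$ we then have $V_\zeta\ge c$, so $|\log V-\log V_\zeta|\le Cd$ for small $d$. By (A.2) and Markov's inequality, $|\log p-\log p^*|\le Cd$ on at least half of $[0,t_0]$. Take $g_\zeta=\log p^*-\log V_\zeta$.

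**d) Comparison of two covariate values.** Fix $w,w'$ and suppose that $\eta=d_w+d_{w'}$ is small. Fix three disjoint closed subintervals of $[0,t_0]$ of positive length. The second inequality in (A.2) also holds conditionally on the covariates. Hence each subinterval contains a point at which $h_p=h_p^*+O(\eta)$ and $\Lambda=\Lambda^*+O(\eta)$, for both $w$ and $w'$.

At such a point, with $u=H^*(t)$,

$$e^{f^*-f}=\frac{e^{f^*}\rho(\theta-\Lambda)}{h_p}=A_w+B_we^{\rho_w^*u}+O(\eta),$$

where $A_w=\rho_w/\rho_w^*$ and $B_w=A_w(\theta_w/\theta_w^*-1)$. The left side does not depend on $w$. At three separated values of $u$ we therefore have

$$(A_w-A_{w'})+(B_w-B_{w'})e^{\rho^*_{w'}u}+B_w(\rho_w^*-\rho_{w'}^*)\frac{e^{\rho_w^*u}-e^{\rho^*_{w'}u}}{\rho_w^*-\rho_{w'}^*}=O(\eta).$$

The quotient is read as $ue^{\rho^*_wu}$ when the two rates coincide.

A nonzero linear combination of these three functions of $u$ has at most two real zeros. Their evaluation matrix is thus invertible, and its inverse is uniformly bounded by compactness. Hence

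$$|A_w-A_{w'}|+|B_w-B_{w'}|+|B_w|\,|\rho_w^*-\rho_{w'}^*|\le C(d_w+d_{w'}).\tag{A.3}$$

The left side is bounded, so (A.3) also holds when $\eta$ is not small.

**e) Part 4.** We have $\log A_w=z^T(\gamma-\gamma^*)$ and $\log(1+B_w/A_w)=\beta_0-\beta_0^*+x^T(\beta-\beta^*)$. Therefore (A.3) gives

$$|(z-z')^T(\gamma-\gamma^*)|+|(x-x')^T(\beta-\beta^*)|\le C(d_w+d_{w'}).$$

Square this, average over independent $w,w'$ and use A1, to get $|\beta-\beta^*|+|\gamma-\gamma^*|\le Cd$.

It follows that $|\beta_0-\beta_0^*|\le C(|B_w|+d)$. By (A.3),

$$|\beta_0-\beta_0^*|\,|(z-z')^T\gamma^*|\le C(d_w+d_{w'}+d).$$

Squaring and averaging again completes the proof. ∎

## Appendix B. Proof of Lemma 2

We use the Remez inequality in the following form. For polynomials of degree at most three, the supremum norm on an interval is at most $C$ times the supremum norm on any subset of half its length.

**a) Two preliminary facts.** Rescale $I$ to unit length. By Lemma 1(2),

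$$f+\log V-\log p^*(1)\to0\quad\text{in measure}.\tag{B.1}$$

Put $N=\sup_I|f-M|$. The best approximating polynomial is within $N+\epsilon$ of $M$ on $I$, so it varies by at most $C(N+\epsilon)/(Ks)$ on $[1-\Delta,1]$. By (3) with $y=f(1)$,

$$|M-f(1)|\le C\{\epsilon+(N+\epsilon)/(Ks)\}.\tag{B.2}$$

**b) Part 1.** Suppose that $N/(1+\epsilon)\to\infty$ along a subsequence. Along a further subsequence, $(f-M)/N$ converges uniformly to a polynomial $Q$ with $\sup|Q|=1$. By (B.2), $Q$ vanishes at the right endpoint.

By (B.1), $Q$ is the limit in measure of the functions $-(\log V)/N$. These are nondecreasing and bounded below by $-C/N$. So $Q$ is nondecreasing and nonnegative, which forces $Q=0$, a contradiction.

**c) Part 2.** By part 1, $H(1)-H(1-s)\le s\,e^{O(1+\epsilon)}\to0$. By Lemma 1(2), $E|\Lambda-\Lambda^*|(1-s|w)\le Cds^{-a/2}\to0$. These two facts give the claim. They also give $V(1)-V_\zeta(1)\to0$ and, because $V=E[\rho\theta e^{-\rho H-\Lambda}]$, the limit $V(1-s)/V(1)\to1$.

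**d) Part 3.** Put $y_n=\log\{p^*(1)/V(1)\}$. By (B.1) and step c, $f-y_n\to0$ in measure. Since $\epsilon\to0$, the Remez inequality makes this convergence uniform on $I$. Then (3) gives $y_n\to M$, and the claim follows from step c. ∎

## Appendix C. Prior and posterior bounds

Let $\mathcal W$ be the Sobolev space on $[0,1]$ with norm $\|u\|_{\mathcal W}^2=\int u^2+\int(u^{(r)})^2$. We use the following standard results, which can be found in Ghosal and van der Vaart (2017).

- **R1.** Let $X$ be $(r-1)$-fold integrated Brownian motion plus an independent polynomial $\sum_{i<r}Z_it^i/i!$ with independent standard normal coefficients. Its reproducing kernel Hilbert space (RKHS) is $\mathcal W$, with an equivalent norm. For $0<\eta\le1$, $P(\|X\|_\infty\le\eta)\ge\exp(-C\eta^{-2/(2r-1)})$. The unit ball of $\mathcal W$ is covered by $\exp(C\eta^{-1/r})$ uniform balls of radius $\eta$.
- **R2.** Let a continuous centred Gaussian process have RKHS $\mathbb H$ and give probability $q$ to the centred uniform ball of radius $\eta$. Decreasing its covariance does not decrease $q$ (Anderson). The ball of radius $\eta$ around $h\in\mathbb H$ has probability at least $qe^{-\|h\|_{\mathbb H}^2/2}$. If $y\ge2\sqrt{2\log(1/q)}$, the process is within $\eta$ of $\{\|h\|_{\mathbb H}\le y\}$ with probability at least $1-e^{-y^2/8}$ (Borell).
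- **R3.** Let a set of laws with $d>\eta$ be covered by $N$ Hellinger balls of radius $\eta/8$. There is a test of the truth against this set with type I error at most $Ne^{-cn\eta^2}$ and type II error at most $e^{-cn\eta^2}$.
- **R4.** Let $\mathcal L$ be the likelihood ratio of the sample with respect to the truth. Suppose that, on a set $B$, the Kullback–Leibler divergence from the truth and the second moment of the log-likelihood ratio of one observation are at most $\eta^2$. Then $\int\mathcal L\,d\Pi\ge\Pi(B)e^{-2n\eta^2}$ with probability at least $1-1/(n\eta^2)$.

If $\|f\|_\infty\le C$, the log-likelihood ratio of one observation is bounded. The two quantities in R4 and the $\chi^2$ divergence are then $O(d^2)$.

Put $\delta_j=\sqrt{j/n}$ and

$$\|\phi\|^2=K^{2r-1}\phi^TP\phi=K^{2r-1}|D\phi|^2+K^{-1}|\phi|^2.$$

In the next two lemmas, A1–A5 hold, $n$ is large, and $\kappa$ is a sequence with $n^{1/(2r+1)}\le\kappa\le k_n$. Note that $\kappa^r\delta_\kappa\ge1$. Either prior may be used. For the anchored prior, $\bar\phi$ always denotes a vector with $\bar\phi_K=M$.

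**Lemma 3.**

1. *Let $j\ge\max(k,1)$ and let $R$ exceed a suitable constant. Given $\tau$, with prior probability at least $1-e^{-R^2j/8}$,*
$$f=u+v,\qquad\|u\|_{\mathcal W}\le C(1+Rk^r\delta_j),\qquad\|v\|_\infty\le\delta_j.\tag{C.1}$$
2. *If $\|\bar\phi\|=O(\kappa^r\delta_\kappa)$, then $\Pi(\|f-f_{\bar\phi}\|_\infty\le2\delta_\kappa)\ge e^{-C\kappa}$.*
3. *For $J$ as in Theorem 2, there are constants such that, for all $g$, $\tau$ and $\eta>0$,*
$$\Pi\big(|f-g|\le\eta\text{ on at least half of }J\ \big|\ \tau\big)\le3\big\{C(\eta/\delta_\kappa)(\kappa/k)^r\big\}^{c\kappa}.\tag{C.2}$$

*Proof.*

**a) Representation of the prior.** Put $\sigma=k^r/\sqrt n$, so that $\tau\phi^TP\phi=\|\phi\|^2/\sigma^2$. Let $\psi$ have minimal norm subject to $\psi_K=1$. It is orthogonal to the space $\{\phi_K=0\}$. We have $\|\psi\|^2\ge1/K$, and comparison with the constant vector gives $\|\psi\|\le1$.

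Given $\tau$, we have $\phi=M\psi+\sigma\xi$, where $\xi$ is standard Gaussian on $\{\phi_K=0\}$ for the norm $\|\cdot\|$. The marginal density of $\tau$ is proportional to

$$\pi(\tau)\tau^{1/2}\exp\{-M^2\|\psi\|^2/(2\sigma^2)\}.\tag{C.3}$$

The integral of (C.3) is at most $\sup_\tau\tau^{1/2}\exp(-M^2\tau K^{-2r}/2)\le CK^r$. For the unanchored prior, delete $M\psi$, let $\xi$ range over $\mathbb R^K$, and replace (C.3) by $\pi$.

**b) Part 1.** The derivative $f_\phi^{(r)}$ is a spline of degree $3-r$ with coefficients $\pm\Delta^{-r}D\phi$. B-splines sum to one and have integral at most $\Delta$. Jensen's inequality therefore gives $\|f_\phi\|_{\mathcal W}\le C\|\phi\|$.

The RKHS unit ball of $f_\xi$ thus lies in a fixed multiple of that of $X$. So its covariance is dominated by a fixed multiple of that of $X$. Since $\delta_j/\sigma\ge j^{1/2-r}$, R1 and R2 give

$$P(\sigma\|f_\xi\|_\infty\le\delta_j)\ge e^{-Cj}.\tag{C.4}$$

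Borell's inequality with $y=R\sqrt j$ now gives (C.1).

**c) Part 2.** The range $\kappa\le k\le2\kappa$ corresponds to an interval $[\tau_1,4^r\tau_1]$ with $1\le\tau_1\le n^C$. On this range, R2 and (C.4) with $j=2\kappa$ bound the conditional probability below by

$$\exp\{-\|\bar\phi-M\psi\|^2/(2\sigma^2)-C\kappa\}.$$

Multiply by the density of $\tau$. By orthogonality, the quadratic terms add up to $\|\bar\phi\|^2/(2\sigma^2)=O(\kappa)$. The remaining factors integrate to at least $n^{-C}$, and $\log n=o(\kappa)$.

**d) Part 3.** Let $m=\lfloor|J|\kappa/16\rfloor$, so that $8m\Delta\le|J|$. Take a grid $y_1,\dots,y_m$ in $J$ with spacing $|J|/m$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define vectors $v^{(q)}$ by

$$v_i^{(q)}=\chi\{m(t_i-y_q)/|J|\}.$$

For large $n$ we have $v_K^{(q)}=0$ and $\|v^{(q)}\|\le Cm^{r-1/2}$. The spline with coefficients $v^{(q)}$ equals one at $y_q$ and zero at the other grid points.

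Split $\xi$ into its component along $v^{(q)}$ and an independent remainder. This shows that, given the other grid values, $f(y_q)$ has standard deviation at least $\sigma/\|v^{(q)}\|$. By successive conditioning and a union bound over at most $2^m$ subsets, the probability that $|f-g|\le\eta$ at $m/4$ or more grid points is at most

$$(C\eta m^{r-1/2}/\sigma)^{m/4}.$$

Now shift the grid uniformly over one spacing. If $|f-g|\le\eta$ on half of $J$, the expected fraction of grid points with this property is at least $1/2$. The fraction is then at least $1/4$ for at least a third of the shifts. Fubini's theorem gives (C.2), which is trivial when its bracket exceeds one. ∎

**Lemma 4.** *Suppose that there are parameters $(\bar\zeta,\bar\phi)$, with $\bar\zeta$ bounded away from the boundary of $\Theta$, such that*

$$\|f_{\bar\phi}\|_\infty=O(1),\qquad d(\bar\zeta,\bar\phi)=O(\delta_\kappa),\qquad\|\bar\phi\|=O(\kappa^r\delta_\kappa).$$

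*Then $\int\mathcal L\,d\Pi\ge e^{-C_0\kappa}$ with probability tending to one, for some constant $C_0$. Moreover, for some constant $A$, the set $\mathcal G_n$ defined by the following conditions has high posterior probability:*

$$k\le A\kappa,\qquad d\le A\delta_\kappa,\qquad f=u+v\ \text{ with }\ \|u\|_{\mathcal W}\le A(1+k^r\delta_\kappa),\ \ \|v\|_\infty\le A\delta_\kappa.$$

*Proof.*

**a) The denominator.** The set where $|\zeta-\bar\zeta|\le\delta_\kappa$ and $\|f-f_{\bar\phi}\|_\infty\le2\delta_\kappa$ has prior mass at least $e^{-C\kappa}$. On it, $f$ is bounded and $d=O(\delta_\kappa)$ by Lemma 1(1). R4 gives the first claim.

By Fubini's theorem, a set then has vanishing posterior probability in either of two cases:

- its prior mass is $o(e^{-C_0\kappa})$;
- some test has type I error $o(1)$ and type II error $o(e^{-C_0\kappa})$ uniformly on the set.

**b) The range $k>n/\log n$.** Fix a large constant $L$. Apply (C.2) with $g=0$, $\eta=L$ and $J=[0,1/2]$. Its bracket is at most $CL(\kappa/n)^{r-1/2}(\log n)^r$, which tends to zero. We may therefore assume that $|f|>L$ on more than half of $[0,1/2]$.

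Let $B$ be the subset of $[0,1/2]$ where $|f|>L$, with an initial part of $\{f>L\}$ of length $1/8$ removed (all of it, if it is shorter). Then $|B|\ge1/8$, and $B$ is a union of at most $CK$ intervals. At each point of $B$, either $f<-L$ or $H\ge e^L/8$.

The event $\{\nu=1,\,Y\in B\}$ has true probability at least $3c_1$, for some $c_1>0$ not depending on $L$. Under $(\zeta,f)$, its probability is at most $Ce^{-L}+C\exp(-ce^L)$, which is below $c_1$ for large $L$.

Reject the truth if the empirical and true probabilities of such an event differ by more than $c_1$, for some union of at most $CK$ intervals. These events form a class of Vapnik–Chervonenkis dimension $O(K)=o(n)$, so the type I error tends to zero. By Hoeffding's inequality, the type II error is at most $e^{-2c_1^2n}$. This range of $k$ is thus negligible.

**c) The range $k\le n/\log n$.** Let $j$ be the smallest of $\kappa,2\kappa,4\kappa,\dots$ with $j\ge k$. Fix a large $R$ with $R^2/8\ge C_0+1$. By Lemma 3(1), we may assume (C.1).

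For a given $j$, the function $u$ then has norm at most $Cj^r\delta_j$. By R1 and Lemma 1(1), the corresponding laws are covered by $e^{Cj}$ Hellinger balls of radius $C\delta_j$. For a large constant $A_1$, R3 gives a test against those with $d>A_1\delta_j$, with both errors at most $e^{-(C_0+1)j}$. The maximum of these tests over $j$ shows that $d\le A_1\delta_j$ with high posterior probability.

**d) Exclusion of large $j$.** In the range of step c, $\delta_j\to0$ uniformly. By Lemma 1(3), the bound $d\le A_1\delta_j$ implies $|f-g_\zeta|\le C\delta_j$ on half of $[0,t_0]$.

If $j>\kappa$, then $k>j/2$. By (C.2), the prior probability of this event given $(\zeta,\tau)$ is at most $3\{C(\kappa/j)^{r-1/2}\}^{c\kappa}$. For a large constant $A_2$, this is $o(e^{-C_0\kappa})$ uniformly in $j\ge A_2\kappa$. Hence $j<A_2\kappa$ with high posterior probability, which gives all the conditions defining $\mathcal G_n$. ∎

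## Appendix D. Proofs of the main results

### D.1 Preliminaries

**a) The width of the bend.** Put $\ell=\varepsilon_n^{2/(a+1)}$. From (2) and A5,

$$\delta_{k_n}=\varepsilon_n,\qquad k_n^r\varepsilon_n=\ell^{1/2-r},\qquad K\ell\ge k_n\ell\ge1.\tag{D.1}$$

On an interval of length $s$, a function $u\in\mathcal W$ is within $s^{r-1/2}\|u\|_{\mathcal W}$ of its Taylor polynomial of degree $r-1$. Let $s=L\ell\to0$. By (D.1), on $\mathcal G_n$ and on any interval of length $s$, the distance $\epsilon$ from $f$ to the polynomials of degree less than $r$ satisfies

$$\epsilon\le CL^{r-1/2}(k/k_n)^r+o(1).\tag{D.2}$$

**b) Spline approximation.** Extend $g\in C^r[0,1]$ to a $C^r$ function on the line, and put

$$\phi_i^g=\{8g(t_i)-g(t_i-\Delta)-g(t_i+\Delta)\}/6.$$

This local scheme reproduces cubics. Taylor's formula gives

$$\|f_{\phi^g}-g\|_\infty=O(K^{-r}),\qquad\|\phi^g\|=O(1),\qquad\phi_K^g=g(1)+O(1/K).$$

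For every $\kappa$ allowed in Appendix C, we have $K^{-r}\le\kappa^{-r}\le\delta_\kappa$.

**c) Correction at the anchor.** Put $\omega_i=\chi\{(t_i-t_K)/\ell\}$. Then $\omega_K=1$ and $0\le f_\omega\le1$, and $f_\omega$ vanishes outside $[1-C\ell,1]$. The vector $D\omega$ has $O(K\ell)$ nonzero entries, each $O((K\ell)^{-r})$. Hence

$$\|\omega\|\le C\ell^{1/2-r}=Ck_n^r\varepsilon_n.$$

Add $bf_\omega$, with $b$ bounded, to a bounded log-hazard. The derivative (A.1) is then $O(|b|)$ and vanishes before $1-C\ell$. So the law moves in Hellinger distance by at most

$$C|b|\Big(\int_{1-C\ell}^1G\Big)^{1/2}\le C|b|\varepsilon_n.$$

To prove that a limit holds uniformly on $\mathcal G_n$, it suffices to prove it along an arbitrary sequence of elements of $\mathcal G_n$. We do so below.

### D.2 Proof of Theorem 1

**a) A smooth parameter that satisfies the anchor.** Put

$$f^\dagger=\log\{F_0^{*\prime}/(c_M-F_0^*)\}.$$

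This is the log-hazard of $F_0^*/c_M$. It belongs to $C^r[0,1]$ and satisfies $f^\dagger(1)=M$. The parameters $(\zeta^\dagger,f^\dagger)$ and $(\beta_0^*,\beta^*,0,f^*)$ give the same law. By Lemma 1(1), this law is within $C|\gamma^*|$ of the truth.

**b) Contraction.** Let $\kappa=\eta_nk_n$, where $\eta_n\to0$ so slowly that

$$\kappa\ge n^{1/(2r+1)},\qquad|\gamma^*|\le\eta_n^{1/2}\varepsilon_n,\qquad K^{-1}\le\eta_n^{r+1/2}.$$

Take $\bar\zeta=\zeta^\dagger$ and $\bar\phi=\phi^{f^\dagger}+b\omega$, with $b=O(1/K)$ chosen so that $\bar\phi_K=M$. Then

$$d(\bar\zeta,\bar\phi)\le C(|\gamma^*|+K^{-r}+\varepsilon_n/K)=O(\delta_\kappa),$$

$$\|\bar\phi\|\le C(1+k_n^r\varepsilon_n/K)=O(\kappa^r\delta_\kappa).$$

Lemma 4 applies. On $\mathcal G_n$ we have $k=o(k_n)$ and $d=o(\varepsilon_n)$. By Lemma 1(4), $\beta\to\beta^*$ and $\gamma\to0$.

**c) The limits.** Take $s=L\ell$, with $L\to\infty$ so slowly that $s\to0$ and the bound (D.2) tends to zero. Lemma 2(3) gives $V_\zeta(1)-e^{-M}p^*(1)\to0$. With $\mu=E[\theta^*e^{-\theta^*F_0^*(1)}]>0$, step b gives

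$$V_\zeta(1)=\{e^{\beta_0-\beta_0^*}-F_0^*(1)\}\mu+o(1),\qquad p^*(1)=F_0^{*\prime}(1)\mu+o(1).$$

Hence $e^{\beta_0-\beta_0^*}\to c_M$. Lemma 2(2) then gives $c_M\{1-S_0(1)\}\to F_0^*(1)$, which is the stated limit of $S_0(1)$. ∎

### D.3 Proof of Theorem 2

**a) Upper bounds.** Take $\kappa=k_n$, $\bar\zeta=\zeta^*$ and $\bar\phi=\phi^{f^*}+b\omega$, with $b=O(1)$ chosen so that $\bar\phi_K=M$. By Section D.1, Lemma 4 applies. This gives the upper bounds in part 2.

**b) Part 1.** On $\mathcal G_n$, Lemma 1(4) and $\varepsilon_n/|\gamma^*|\to0$ give $\zeta-\zeta^*\to0$. Take $s=L\ell$ with $L=\log\log n$. By (D.2), Lemma 2(2) applies. It yields

$$E\big[\theta^*\,|S_0(1)^{\rho^*}-S_0^*(1)^{\rho^*}|\big]\to0,$$

so $S_0(1)\to S_0^*(1)$.

**c) Lower bound for $k$.** Suppose that $k/k_n\to0$ along a subsequence of elements of $\mathcal G_n$. Let $L\to\infty$ slowly. Then (D.2) and Lemma 2(3) give $V_\zeta(1)=e^{-M}p^*(1)+o(1)$. But $\zeta-\zeta^*\to0$ gives

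$$V_\zeta(1)=V_{\zeta^*}(1)+o(1)=e^{-f^*(1)}p^*(1)+o(1).$$

This contradicts $M>f^*(1)$. Therefore $k\ge ck_n$ on $\mathcal G_n$ for large $n$.

**d) Lower bound for $d$.** If $d\le\eta\varepsilon_n$, Lemma 1(3) gives $|f-g_\zeta|\le C\eta\varepsilon_n$ on half of $[0,t_0]$. By (C.2), the intersection of this event with $\{k\ge ck_n\}$ has prior mass at most $3(C\eta)^{ck_n}$. This is $o(e^{-C_0k_n})$ for a small constant $\eta$, which completes part 2.

**e) Boundedness of $f$.** By step b, $V(t)\ge V(1)\ge c$ on $\mathcal G_n$. By Lemma 1(2) with $\eta=1$, we have $|f|\le C$ outside a set of length at most $C_1\ell$.

Consider any subinterval of $[0,1]$ of length $2C_1\ell$. By (D.2), $f$ is within $O(1)$ of a polynomial of degree less than $r$ on it. This polynomial is bounded on half of the subinterval, and hence on all of it by the Remez inequality. Thus $\|f\|_\infty\le C$ on $\mathcal G_n$.

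**f) Part 3.** By step e, the second moment of $\mathcal L$ under the truth is at most $(1+Cd^2)^n\le e^{Ck_n}$ on $\mathcal G_n$. By Markov's inequality, $\int_{\mathcal G_n}\mathcal L^2d\Pi\le e^{C_2k_n}$ with probability tending to one.

Let $B_g$ be the event in part 3. By the Cauchy–Schwarz inequality, with probability tending to one and for all $g$ simultaneously,

$$\Pi(B_g\cap\mathcal G_n|\mathbb D)\le e^{(C_0+C_2/2)k_n}\,\Pi(B_g\cap\mathcal G_n)^{1/2}.$$

By step c and (C.2), $\Pi(B_g\cap\mathcal G_n)\le3(Cc_J)^{ck_n}$. For small $c_J$, the right side therefore tends to zero uniformly in $g$. ∎

### D.4 Proof of Theorem 3

Apply Lemma 4 to the unanchored prior, with $\kappa=n^{1/(2r+1)}$, $\bar\zeta=\zeta^*$ and $\bar\phi=\phi^{f^*}$. Here $\delta_\kappa=n^{-r/(2r+1)}$, which gives the bounds on $k$ and $d$. The last claim follows from Lemma 1(4). ∎

### D.5 Proof of Proposition 1

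Suppose that $K\to\infty$ and $Kd^2\to0$ along a sequence of anchored parameters. By Lemma 1(4), $\zeta\to\zeta^*$. Since $a=0$, Lemma 1(2) gives $V\to V^*$ uniformly on $[0,1)$. It also gives $\log p-\log p^*\to0$ in measure on the rescaled interval $[1-\Delta,1]$.

Hence $f\to f^*(1)$ in measure on that interval. As $f$ is a cubic there, the convergence is uniform. Then (3) gives $M=f^*(1)$, a contradiction. ∎
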